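\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\title{A linear-time algorithm for generalized trust region subproblems\\ beyond the matrix-vector barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that finds an exactly feasible, $\epsilon$ optimal solution of the generalized trust region subproblem (GTRS) in time linear in the number $N$ of nonzero entries. It needs a strictly feasible point and a bound on the norm of a minimizer, but no positive definite combination of the two matrices. Its runtime scales with a weighted mean of the diagonal of the Hessian of the Lagrangian, which can be $n$ times smaller than the operator norm found in earlier bounds. Up to logarithmic factors, the runtime is also controlled by the optimal Hessian alone, and it is polylogarithmic in $1/\epsilon$ even in the hard case. This improves the main theorem of Jiang and Li, as well as the later bounds of Wang and K{\i}l{\i}n\c{c}-Karzan and of Wang, Lu and K{\i}l{\i}n\c{c}-Karzan. No method based on matrix-vector products can match our bound: on a family of instances that we solve in time $N\operatorname{polylog}n$, every such method needs $\Omega(n^{1/4})$ products.
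\end{abstract}

\noindent\textbf{Key words.} generalized trust region subproblem, linear time complexity, hard case, randomized coordinate descent, conjugate gradients

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C26, 65F10, 68W20

\section{Introduction}
The subject of this paper is the generalized trust region subproblem
\begin{align*}
{\rm(GTRS)}\qquad \min\quad& f(x):=x^TAx+2a^Tx\\
{\rm s.t.}\quad& h(x):=x^TBx+2b^Tx+d\le0 .
\end{align*}
Here $a,b\in\R^n$, $d\in\R$, and the symmetric matrices $A$ and $B$ may both be indefinite. We write $v^*$ for the optimal value and $N\ge n$ for the number of nonzero entries of $A$ and $B$. A point $x$ is \emph{$\epsilon$ optimal} if $h(x)\le0$ and $f(x)\le v^*+\epsilon$.

The choice $h(x)=\|x\|^2-1$ gives the trust region subproblem (TRS). Hazan and Koren \cite{HK} solved it in time $\tilde O(N/\sqrt\epsilon)$ for data of bounded norm, where $\tilde O$ hides logarithmic factors. Simpler methods followed in \cite{HNK,WX}. Carmon and Duchi \cite{CD} proved linear convergence of Krylov methods for the TRS when the Hessian $H^*$ of the Lagrangian at the optimal multiplier is nonsingular. They suggested that an eigengap should govern the rate when $H^*$ is singular, which we call the hard case.

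The GTRS has been approached through a search on the multiplier \cite{More}, conic reformulations \cite{BdH} and generalized eigenvalue problems \cite{AN,PW}. The first linear-time algorithm is due to Jiang and Li \cite{JL}. They assume that $\lambda_{\min}(B)\le-\xi<0$ and that some convex combination of $A$ and $B$ is $\succeq\xi I$. With $\phi$ a bound on the norms of the data and $\tilde\xi=\min\{\xi,1\}$, their main theorem \cite[Theorem 4.1]{JL} gives the runtime
\begin{equation}\label{eq:JL}
\tilde O\Bigl(N\phi^3\big/\sqrt{\epsilon\tilde\xi^5}\Bigr).
\end{equation}
Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} saved a logarithmic factor, using different regularity parameters. Wang, Lu and K{\i}l{\i}n\c{c}-Karzan \cite{WLK} obtained a runtime logarithmic in $1/\epsilon$ when $H^*\succ0$. In the hard case their bound returns to order $1/\sqrt\epsilon$. These are the best bounds known to us. All three algorithms need a definite pencil, and all three access $A$ and $B$ only through matrix-vector products.

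We give an algorithm that also uses individual rows. Let $\tau(M)$ be the mean of the diagonal entries of $M$, with each row weighted by its number of entries; see \eqref{eq:tau}. If all rows are equally filled, $\tau(M)$ is the average eigenvalue of $M$. Suppose that we know a strictly feasible point and a bound $R$ on the norm of a minimizer. These yield a bound $\Gamma$ on the optimal multiplier. Our main result, Theorem~\ref{thm:main}, finds an $\epsilon$ optimal solution in time $\tilde O(N\chi)$, where
\begin{equation}\label{eq:chi}
\chi=\min\left\{\sqrt{1+\frac{\bar\tau R^2}{\epsilon}},\ \ \min_{k:\,\lambda_k(H^*)>0}k\sqrt{1+\frac{\tau(H^*)+\epsilon/R^2}{\lambda_k(H^*)}}\right\},
\qquad\bar\tau=\max\{\tau(A),\tau(A+\Gamma B)\},
\end{equation}
and $\lambda_k$ is the $k$th smallest eigenvalue. The algorithm is told nothing about $k$ or $H^*$. The result goes beyond the earlier ones in three ways.
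\begin{itemize}
\item No definite pencil is needed, and $B$ may have any inertia.
\item The mean diagonal entry of the Hessian takes the place of its operator norm. Under the assumption of \cite{JL}, the bound \eqref{eq:JL} becomes $\tilde O\bigl(N\sqrt{\tau_0\phi^3/(\epsilon\xi^3)}\bigr)$ with $\tau_0=\max\{\tau(A),\tau(B)\}\le\phi$. Proposition~\ref{prop:sep} shows that no matrix-vector algorithm attains \eqref{eq:chi}.
\item The second term of \eqref{eq:chi} stays bounded as $\epsilon\to0$ whenever $H^*\ne0$, so it covers the hard case. It contains none of $\phi$, $\xi$ and $\Gamma$.
\end{itemize}

The algorithm searches for the optimal multiplier $\gamma^*$, as in \cite{More,WLK}. At a trial multiplier $\gamma$ it either nearly minimizes the Lagrangian or finds negative curvature of $A+\gamma B$. There are two difficulties.

The first is that $A+\gamma B$ may be indefinite, while the runtime bounds in terms of the trace in \cite{LL,LS} concern positive definite systems. We show that one random sweep of coordinate descent either exposes strong negative curvature or shows that there is none. In the latter case a second sweep is a good preconditioner for conjugate gradients (CG). This step draws on several known ideas: sweeps as preconditioners \cite{ADG,BE}, acceleration through shifted systems solved by a stochastic method \cite{FGKS,GHJ}, and CG from a random vector as a curvature test \cite{ROW}.

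The second is that a trial multiplier may be far worse conditioned than $\gamma^*$. We therefore work on three trial multipliers at once and keep whichever finishes first. Among two of them on the same side of $\gamma^*$, either the nearer one inherits the eigenvalue bound of $H^*$, or the farther one has strong negative curvature. One of the three is thus always fast.

Section~2 collects the assumptions and two basic lemmas, and Section~3 develops the subroutines. Section~4 contains the main algorithm, its analysis and a comparison with earlier work. Section~5 concludes.

\medskip
\noindent\textbf{Notations.} We use $\|\cdot\|$ for the Euclidean and operator norms and $e_i$ for the coordinate vectors. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\dots\le\lambda_n(M)$. Let $N_i$ be one plus the number of nonzero entries in the $i$th rows of $A$ and $B$, so that $\sum_iN_i\le2N$, and put
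\begin{equation}\label{eq:tau}
\tau(M)=\sum_iN_iM_{ii}\Big/\sum_iN_i .
\end{equation}
The map $\tau$ is linear, and $\lambda_1(M)\le\tau(M)\le\|M\|$. For the all-ones matrix, $\tau(M)=\|M\|/n$. As in \cite{JL}, bounds $\rho_A\ge\|A\|$ and $\rho_B\ge\|B\|$ are given, and $\phi=\rho_A+\rho_B+\|a\|+\|b\|+|d|+1$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Runtime counts exact real operations, including square roots and uniform or Gaussian samples. Constants in $O(\cdot)$ are absolute, and logarithms inside $O(\cdot)$ are taken to be at least one.

\section{Preliminary}
We work under the following assumption.

\begin{asmp}\label{as:main}
We are given a point $x_0$ with $h(x_0)<0$, a number $R\ge1$ such that {\rm(GTRS)} has an optimal solution $x^*$ with $\|x^*\|\le R$, and a lower bound $l\le v^*$.
\end{asmp}

The choice $l=-2\phi R^2$ is always valid, because $|f(x)|\le2\phi R^2$ for $\|x\|\le R$. The regularity condition of Jiang and Li is stated next. Section~\ref{sec:init} shows that it yields the data of Assumption~\ref{as:main}.

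\begin{asmp}[\cite{JL}]\label{as:JL}
For a given $\xi>0$ we have $\lambda_1(B)\le-\xi$, and $\mu A+(1-\mu)B\succeq\xi I$ for some $\mu\in(0,1]$.
\end{asmp}

Define
\[
L_\gamma=f+\gamma h,\qquad H_\gamma=A+\gamma B,\qquad p_\gamma=a+\gamma b,\qquad \Gamma=\frac{f(x_0)-l}{|h(x_0)|}.
\]
The S-lemma \cite{PT} states that if $h(x_0)<0$ and $f\ge v^*$ on $\{h\le0\}$, then some $\gamma^*\ge0$ satisfies
\begin{equation}\label{eq:S}
L_{\gamma^*}(x)\ge v^*\quad\text{for all }x\in\R^n .
\end{equation}
Fix any such $\gamma^*$ and set $H^*=H_{\gamma^*}$. Then $H^*\succeq0$, and \eqref{eq:S} at $x_0$ gives $\gamma^*\le\Gamma$.

For a level $c\in\R$ and a vector $y=(x,s)\in\R^{n+1}$, put
\[
F_c(y)=x^TAx+2s\,a^Tx-cs^2,\qquad G(y)=x^TBx+2s\,b^Tx+ds^2 .
\]
We say that $y$ \emph{excludes} $\gamma$ if $F_c(y)+\gamma G(y)<0$. Thus $(x,1)$ excludes $\gamma$ when $L_\gamma(x)<c$, and $(w,0)$ excludes $\gamma$ when $w^TH_\gamma w<0$. Exclusion persists when $c$ increases. The first lemma turns exclusions into a feasible point by the rotation of Sturm and Zhang \cite{SZ}, which is also used in \cite{HK,JL}.

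\begin{lem}\label{lem:combine}
Let Assumption~\ref{as:main} hold, and let $W\subset\R^{n+1}$ be a finite set containing $(x_0,1)$. There is a procedure \textsc{Combine}$(W,c)$ with runtime $O(N|W|+|W|^2)$ that either reports failure or returns $x$ with $f(x)<c$ and $h(x)<0$. It succeeds whenever every $\gamma\ge0$ is excluded by some member of $W$.
\end{lem}

\begin{proof}
The procedure tests each pair $y_1,y_2\in W$ for a weight $\theta\in[0,1]$ such that
\begin{equation}\label{eq:pair}
\theta P(y_1)+(1-\theta)P(y_2)<0\quad\text{for both }P=F_c\text{ and }P=G.
\end{equation}
It reports failure if no pair has one. Otherwise let $y=\sqrt\theta\cos\psi\,y_1+\sqrt{1-\theta}\sin\psi\,y_2$. For each of the two forms there is a vector $u_P\in\R^2$, computable in time $O(N)$, such that
\[
P(y)=\tfrac12\bigl(\theta P(y_1)+(1-\theta)P(y_2)\bigr)+u_P^T(\cos2\psi,\sin2\psi).
\]
Choose the unit vector $(\cos2\psi,\sin2\psi)$ orthogonal to $u_{F_c}$ and with nonpositive inner product with $u_G$. Then $y=(z,s)$ satisfies $F_c(y)<0$ and $G(y)<0$. If $s=0$, this gives $z^TH^*z<0$, which is impossible. Hence we may return $x=z/s$.

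Now suppose that every $\gamma\ge0$ is excluded. Let $C\subset\R^2$ be the convex hull of the points $(F_c(y),G(y))$, $y\in W$. If $C$ missed the open negative quadrant, separation would give a nonzero pair $(\alpha,\beta)\ge0$ with $\alpha F_c+\beta G\ge0$ on $W$. The case $\alpha=0$ contradicts $h(x_0)<0$, and the case $\alpha>0$ contradicts the exclusion of $\beta/\alpha$. So $C$ meets that quadrant. Moving in the direction $(-1,-1)$, we find a boundary point of $C$ in the quadrant. It lies on a segment between two of the generating points, which gives \eqref{eq:pair}.
\end{proof}

We next recall CG for $Sy=r_0$, where $S$ is symmetric. Starting from $y_0=0$ and $q_0=r_0$, and while $r_j\ne0$, the method \emph{breaks down} if $q_j^TSq_j\le0$. Otherwise it sets
\[
\alpha_j=\frac{\|r_j\|^2}{q_j^TSq_j},\quad y_{j+1}=y_j+\alpha_jq_j,\quad r_{j+1}=r_j-\alpha_jSq_j,\quad q_{j+1}=r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}q_j .
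\]
We use the following standard facts \cite[Chapter 5]{NW}. If $r_j\neq0$, then $q_j\ne0$. After $j$ completed steps, $q_0,\dots,q_{j-1}$ form an $S$-conjugate basis of $\operatorname{span}\{r_0,\dots,S^{j-1}r_0\}$, so $S$ is positive definite on that space. If $S\succ0$, then $r_j$ has the least $S^{-1}$-norm among the vectors $\pi(S)r_0$ with $\deg\pi\le j$ and $\pi(0)=1$. The treatment of small eigenvalues in the next lemma is classical \cite{AL}.

\begin{lem}\label{lem:cg}
Let $S\preceq I$, and let $u$ be a unit eigenvector for $\lambda_1=\lambda_1(S)$.
\begin{enumerate}
\item[(i)] If $\lambda_1\le0$, then every residual satisfies $\|r_j\|\ge|u^Tr_0|$.
\item[(ii)] Let $\vartheta,\nu,\zeta\in(0,1]$ and $1\le k\le n$. Suppose that $|\lambda_1|\ge\vartheta$, and that $\lambda_k(S)\ge\nu$ or $\lambda_1\le-\nu$. Put $J=k+\lceil\nu^{-1/2}\ln(4\vartheta^{-k}/\zeta)\rceil$. If $\lambda_1>0$, then $\|r_j\|\le\zeta\|r_0\|$ for some $j\le J$. If $\lambda_1<0$ and $|u^Tr_0|\ge\zeta\|r_0\|>0$, then CG breaks down within $J$ steps.
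\end{enumerate}
\end{lem}

\begin{proof}
(i) Choose the sign of $u$ so that $u^Tr_0\ge0$. We have $u^Tr_{j+1}=u^Tr_j+\alpha_j|\lambda_1|u^Tq_j$ with $\alpha_j>0$. By induction, $u^Tq_j\ge0$ and $u^Tr_j$ is nondecreasing.

(ii) Let $C$ be the Chebyshev polynomial of degree $J-k$. For $z\ge1+2\nu$,
\[
C(z)\ge\tfrac12(1+2\sqrt\nu)^{J-k}\ge\tfrac12e^{(J-k)\sqrt\nu}\ge2\vartheta^{-k}/\zeta .
\]
If $\lambda_1\le-\nu$, take $\pi(\lambda)=C(1-2\lambda)$. Otherwise take
\[
\pi(\lambda)=C(1+2\nu-2\lambda)\prod_{i:\,0<\lambda_i(S)<\nu}(\lambda-\lambda_i(S)).
\]
The product has at most $k-1$ factors. Each has modulus at most $1$ on $[0,1]$ and at least $\vartheta$ at $\min\{0,\lambda_1\}$. In both cases, therefore, $\deg\pi<J$, $|\pi|\le1$ at all positive eigenvalues of $S$, and $|\pi(\min\{0,\lambda_1\})|\ge2/(\vartheta\zeta)$.

If $\lambda_1>0$, comparison with $\pi/\pi(0)$ bounds the residual after at most $J$ steps by $\vartheta^{-1/2}(\vartheta\zeta/2)\|r_0\|\le\zeta\|r_0\|$. If $\lambda_1<0$, the vector $w=\pi(S)r_0$ satisfies
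\[
w^TSw\le-\vartheta\frac{4}{\vartheta^2\zeta^2}\zeta^2\|r_0\|^2+\|r_0\|^2<0 .
\]
So $J$ steps cannot be completed. By (i) no residual vanishes, and hence CG breaks down.
\end{proof}

Finally, we need two facts about symmetric matrices \cite[Theorems 4.3.1 and 4.5.9]{HJ}. Weyl's inequality says that $\lambda_k(X+Y)\ge\lambda_k(X)+\lambda_1(Y)$. Ostrowski's theorem says that for invertible $V$ we have $\lambda_i(V^TXV)=\theta_i\lambda_i(X)$ with $\lambda_1(V^TV)\le\theta_i\le\lambda_n(V^TV)$.

\section{Subroutines}
The first two subroutines treat a single multiplier. Their input consists of a symmetric matrix $H$ with at most $N_i$ nonzero entries in row $i$, a vector $p$, and numbers $\eta$ and $Z$ such that
\begin{equation}\label{eq:input}
H_{ii}\ge0\ \text{ for all }i,\qquad\tau(H)\le1,\qquad\|H\|\le Z,\qquad\|p\|\le Z,\qquad 1/Z\le\eta\le1/25 .
\end{equation}
We write $\Lambda=\ln(nZ/\delta)$. The norm of $H$ will enter the runtime only through $\Lambda$.

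\subsection{Algorithm to build a preconditioner from random sweeps}
Let $K$ be symmetric with all $K_{ii}\ge1$, and let $\beta\ge1$. A \emph{sweep} for $K$ is a list of $m=\lceil\beta\tr K\rceil$ independent indices, each equal to $i$ with probability $K_{ii}/\tr K$. This is the sampling rule of Leventhal and Lewis \cite{LL}. The coordinate step $\Pi_i=I-e_ie_i^TK/K_{ii}$ satisfies
\begin{equation}\label{eq:energy}
(\Pi_ix)^TK(\Pi_ix)=x^TKx-(Kx)_i^2/K_{ii},
\end{equation}
whether or not $K$ is definite.

\begin{algorithm}[ht]
\caption{Find strong negative curvature or a preconditioner}\label{alg:sweep}
\begin{algorithmic}[1]
\Function{Sweep}{$H,Z,\delta$}
\State set $\delta_0=\delta/5$ and $\beta=8\ln(nZ/\delta_0)$
\State set $K=H+I$; draw a sweep $i_1,\dots,i_m$ for $K$ and, independently, $g_0\sim\mathcal N(0,I)$
\State compute $g_j=\Pi_{i_j}g_{j-1}$ for $j=1,\dots,m$
\State \textbf{return} the first $g_j$, $j\ge0$, with $g_j^TKg_j<\|g_j\|^2/2$, if there is one\label{ln:test}
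\State set $K=H+2I$ and draw a new sweep $i_1,\dots,i_m$ for $K$
\State \textbf{return} the operator $Q$ that maps $r$ to the result of the updates $x\gets x+e_i(r-Kx)_i/K_{ii}$, started at $x=0$, for $i=i_1,\dots,i_m,i_m,\dots,i_1$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sweep}
Under \eqref{eq:input}, the following holds with probability at least $1-\delta$. \textsc{Sweep} runs in time $O(N\Lambda^2)$. If it returns a vector $w$, then $w^THw<-\|w\|^2/2$. If it returns $Q$, then $H\succeq-I$, the operator $Q$ is a symmetric matrix that can be applied in time $O(N\Lambda)$, and
\begin{equation}\label{eq:Q}
\tfrac13(H+2I)^{-1}\preceq Q\preceq(H+2I)^{-1}.
\end{equation}
\end{thm}

\begin{proof}
We discard five events, each of probability at most $\delta_0$.

\emph{Runtime:} For both choices of $K$ we have $\tr K\le\sum_iN_iK_{ii}\le6N$. A sweep can thus be drawn by binary search in time $O(\beta N\log n)$. The expected number of occurrences of $i$ lies between $\beta K_{ii}$ and $2\beta K_{ii}$. By the Chernoff bound, outside an event of probability $ne^{-\beta/3}\le\delta_0$ for each sweep, every $i$ occurs at most $4\beta K_{ii}$ times. A step at $i$ costs $O(N_i)$, including the updates of $g_j^TKg_j$ and $\|g_j\|^2$. A pass through a sweep therefore costs $O(\beta\sum_iN_iK_{ii})=O(N\Lambda)$.

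\emph{Correctness:} The claim about $w$ restates the test in line~\ref{ln:test}. We show next that this test is very likely to be met if $K=H+I$ has a negative eigenvalue.

Let $\Phi=\Pi_{i_m}\cdots\Pi_{i_1}$, and let $v$ be a unit eigenvector for $\lambda_1(K)<0$. By \eqref{eq:energy},
\[
\lambda_1(K)\|\Phi v\|^2\le(\Phi v)^TK(\Phi v)\le v^TKv=\lambda_1(K).
\]
Hence $\|\Phi\|\ge1$ for every sweep. The component of $g_0$ along a top right singular vector of $\Phi$ is standard normal, so $\Pr(\|g_m\|<\delta_0)\le\delta_0$.

Put $Y_j=g_j^TKg_j$ if none of $g_0,\dots,g_j$ meets the test, and $Y_j=0$ otherwise. Then $Y_j\ge0$. Condition on the first $j$ steps, and suppose that the test has not been met. If the next index is $i$, then
\[
Y_{j+1}\le Y_j-\min\{Y_j,\ (Kg_j)_i^2/K_{ii}\}.
\]
If the minimum equals $Y_j$ for some $i$, the expected decrease is at least $Y_j/\tr K$, because $K_{ii}\ge1$. Otherwise it is at least $\|Kg_j\|^2/\tr K$. This is at least $Y_j/(2\tr K)$, because $Y_j^2\le\|Kg_j\|^2\|g_j\|^2\le2Y_j\|Kg_j\|^2$. Consequently,
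\[
\mathbb EY_m\le e^{-\beta/2}\,\mathbb EY_0\le e^{-\beta/2}n(Z+1)\le\delta_0^3/2 .
\]
If the test is never met and $\|g_m\|\ge\delta_0$, then $Y_m\ge\delta_0^2/2$. By Markov's inequality this has probability at most $\delta_0$. Outside these two events, $Q$ is returned only if $H\succeq-I$.

Now let $K=H+2I\succeq I$. The matrices $P_i=K^{1/2}\Pi_iK^{-1/2}$ are orthogonal projectors, and their mean is $I-K/\tr K\preceq(1-1/\tr K)I$. Hence $\Psi=P_{i_m}\cdots P_{i_1}$ satisfies $\mathbb E\|\Psi\|_F^2\le ne^{-\beta}$. Outside an event of probability $\delta_0$, we get $\|\Psi\|^2\le2/3$. An update at $i$ multiplies the error $K^{-1}r-x$ by $\Pi_i$. Therefore $Q=K^{-1/2}(I-\Psi^T\Psi)K^{-1/2}$, and \eqref{eq:Q} follows.
\end{proof}

\subsection{Algorithm to test one multiplier}
CG with preconditioner $Q$ for $Mx=r$ is CG for $Q^{1/2}MQ^{1/2}y=Q^{1/2}r$, written in the variable $x=Q^{1/2}y$. One step needs a product with $M$ and a product with $Q$. A breakdown supplies a search direction $w\ne0$ with $w^TMw\le0$. Algorithm~\ref{alg:wit} uses three such runs. The first looks for negative curvature, the second certifies definiteness, and the third minimizes a regularized Lagrangian.

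\begin{algorithm}[ht]
\caption{Find negative curvature or an approximate minimizer}\label{alg:wit}
\begin{algorithmic}[1]
\Function{Witness}{$H,p,\eta,Z,\delta$}
\State invoke \textsc{Sweep}$(H,Z,\delta/2)$; if it returns a vector $w$, \textbf{return} the direction $w$
\State set $\delta_0=\delta/6$ and draw $g\sim\mathcal N(0,I)$
\State advance three CG runs with preconditioner $Q$ in lockstep, $\hat r$ denoting the residual:
\Statex\qquad\quad run I on $(H+\eta I)x=g$, halted when $\hat r=0$;
\Statex\qquad\quad run II on $(H+3\eta I)x=g$, halted when $(\hat r^TQ\hat r)^{1/2}<\delta_0/(3Z)$;
\Statex\qquad\quad run III on $(H+4\eta I)x=-p$, halted when $\|\hat r\|\le\eta$
\State as soon as a run breaks down, \textbf{return} its search direction $w$
\State as soon as runs II and III have both halted, \textbf{return} the point $x$ of run III
\EndFunction
\end{algorithmic}
\end{algorithm}

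\begin{thm}\label{thm:wit}
Under \eqref{eq:input}, the following holds with probability at least $1-\delta$. \textsc{Witness} returns either
\begin{enumerate}
\item[(D)] a direction $w\ne0$ with $w^THw\le-\eta\|w\|^2$, or
\item[(P)] a point $x$ with $\|(H+4\eta I)x+p\|\le\eta$, and in this case $H+3\eta I\succ0$.
\end{enumerate}
Its runtime is $O(N\Lambda^2/\sqrt\eta)$. The runtime is also $O(N\Lambda^2k/\sqrt\nu)$ for every $k\in\{1,\dots,n\}$ and $\nu\in(0,1]$ such that
\begin{equation}\label{eq:easy}
\lambda_k(H)\ge\nu\qquad\text{or}\qquad\lambda_1(H)\le-\nu .
\end{equation}
\end{thm}

\begin{proof}
Condition on the conclusion of Theorem~\ref{thm:sweep}. If \textsc{Sweep} returns a vector we are done, so suppose that it returns $Q$. Then $(3Z)^{-2}I\preceq Q\preceq I$.

For $j\in\{1,3,4\}$ let $S_j=Q^{1/2}(H+j\eta I)Q^{1/2}$. Ostrowski's theorem with $V=(H+2I)^{1/2}Q^{1/2}$ gives
\[
\lambda_i(S_j)=\theta_{ij}\,\frac{\lambda_i(H)+j\eta}{\lambda_i(H)+2},\qquad\tfrac13\le\theta_{ij}\le1 .
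\]
Hence $S_j\preceq I$, and for $s\in(0,1]$,
\begin{equation}\label{eq:transfer}
\lambda_i(H)+j\eta\ge s\ \Rightarrow\ \lambda_i(S_j)\ge s/9,\qquad
\lambda_i(H)+j\eta\le-s\ \Rightarrow\ \lambda_i(S_j)\le-s/9 .
\end{equation}
Let $u_j$ be a unit eigenvector for $\lambda_1(S_j)$, and let $r_0=Q^{1/2}g$. The variable $u_j^Tr_0$ is centered Gaussian with standard deviation at least $1/(3Z)$, and $\mathbb E\|r_0\|^2\le n$. With probability at least $1-3\delta_0=1-\delta/2$ we therefore have
\begin{equation}\label{eq:overlap}
|u_1^Tr_0|\ge\frac{\delta_0}{3Z},\qquad|u_3^Tr_0|\ge\frac{\delta_0}{3Z},\qquad\|r_0\|\le\sqrt{n/\delta_0}.
\end{equation}
Assume this from now on.

\emph{Correctness:} A breakdown in any run gives (D). If run II halts, then Lemma~\ref{lem:cg}(i) and \eqref{eq:overlap} force $S_3\succ0$. Together with the halting rule of run III, this gives (P).

\emph{Runtime:} Each step costs $O(N\Lambda)$. We apply Lemma~\ref{lem:cg}(ii) with $\vartheta=\eta/9$ and $\zeta=\delta_0^2/(3nZ^3)$, so that $\ln(4\vartheta^{-k}/\zeta)=O(k\Lambda)$. By \eqref{eq:overlap}, we have $|u_1^Tr_0|\ge\zeta\|r_0\|$, and run II halts once its preconditioned residual has shrunk by the factor $\zeta$. So does run III, since then $\|\hat r\|\le3Z\zeta\|p\|\le\eta$.

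Suppose first that $\lambda_1(H)>-2\eta$. By \eqref{eq:transfer}, $S_3$ and $S_4$ are $\succeq(\eta/9)I$. The lemma with $(1,\eta/9)$ in place of $(k,\nu)$ shows that runs II and III halt within $O(\Lambda/\sqrt\eta)$ steps. If $\lambda_k(H)\ge\nu$, the pair $(k,\nu/9)$ gives $O(k\Lambda/\sqrt\nu)$ steps. If $\lambda_1(H)\le-\nu$, then $\nu<2\eta$, and the first bound implies the second.

Suppose next that $\lambda_1(H)\le-2\eta$. Then $\lambda_1(H)+\eta\le\lambda_1(H)/2\le-\eta$. By \eqref{eq:transfer}, the lemma applies to $S_1$ with the pair $(1,\eta/9)$, and under \eqref{eq:easy} also with the pair $(k,\nu/18)$. Run I thus breaks down within the same numbers of steps.
\end{proof}

\subsection{Initial point and bounds}\label{sec:init}
We now derive the data of Assumption~\ref{as:main} from Assumption~\ref{as:JL}. Recall that $\tau_0=\max\{\tau(A),\tau(B)\}$. Applying $\tau$ to $\mu A+(1-\mu)B\succeq\xi I$ shows that $\xi\le\tau_0\le\phi$.

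\begin{thm}\label{thm:init}
Under Assumption~\ref{as:JL}, {\rm(GTRS)} has an optimal solution of norm at most $R=5\phi/\xi$. Let $l=-2\phi R^2$. With probability at least $1-\delta$, a point $x_0$ with $h(x_0)<0$ and $\Gamma\le16\phi/\xi$ can be found in time $O\bigl(N\sqrt{\tau_0/\xi}\,\log^2\frac{n\phi}{\delta\xi}\bigr)$.
\end{thm}

\begin{proof}
Let $w$ be any unit vector with $w^TBw\le-\xi/2$, with its sign chosen so that $b^Tw\le0$. The point $2\sqrt{\phi/\xi}\,w$ is feasible and has objective value at most $8\phi^2/\xi$. Every feasible $x$ with $f(x)\le8\phi^2/\xi$ satisfies
\[
\xi\|x\|^2-2\phi\|x\|-\phi\le\mu f(x)+(1-\mu)h(x)\le8\phi^2/\xi,
\]
and hence $\|x\|\le R$. Compactness gives the first claim. For $x_0=Rw$ we have $h(x_0)\le-\xi R^2/2+\phi\le-\xi R^2/4$ and $f(x_0)\le2\phi R^2$. Thus $\Gamma\le16\phi/\xi$.

It remains to find $w$. If some $B_{ii}\le-\xi/2$, take $\pm e_i$. Otherwise invoke \textsc{Witness} with
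\[
H=\frac{B+(\xi/2)I}{2\tau_0},\qquad p=0,\qquad\eta=\frac{\xi}{25\tau_0},\qquad Z=\frac{25\phi}{\xi}.
\]
These data satisfy \eqref{eq:input}. Since $\lambda_1(H)\le-\xi/(4\tau_0)<-3\eta$, case (P) of Theorem~\ref{thm:wit} cannot occur. We obtain a direction with $w^THw<0$ in the stated time and normalize it.
\end{proof}

\section{Main algorithm}
Let Assumption~\ref{as:main} hold, and set
\[
\sigma=\epsilon/R^2,\qquad Z=25\phi(2+\Gamma)/\sigma,\qquad\Lambda=\ln(nZ/\delta).
\]
We search the interval
\[
[\gamma_0,\gamma_1]=\{\gamma\in[0,\Gamma]:\ (H_\gamma)_{ii}\ge0\text{ for all }i\},
\]
which contains $\gamma^*$ and is found in time $O(n)$. The other multipliers are easy to exclude. At any level $c>l$, the vector $(x_0,1)$ excludes all $\gamma\ge\Gamma$. If $\gamma_0>0$, some $i$ has $(H_{\gamma_0})_{ii}=0$ and $B_{ii}>0$, and then $(e_i,0)$ excludes all $\gamma<\gamma_0$. Likewise, if $\gamma_1<\Gamma$, some $(e_i,0)$ excludes all $\gamma>\gamma_1$. Let $W_0$ consist of these at most three vectors.

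We rescale the Lagrangians so that their Hessians have mean diagonal at most one. Put
\[
t(\gamma)=\tau(H_\gamma)+\sigma,\qquad t_i=t(\gamma_i),\qquad\bar t=\max\{t_0,t_1\},\qquad\eta=\frac{\sigma}{25\bar t},
\]
and for $\omega\in[0,1]$ define
\[
\alpha(\omega)=\frac{1-\omega}{t_0}+\frac{\omega}{t_1},\qquad
\gamma(\omega)=\frac1{\alpha(\omega)}\Bigl(\frac{(1-\omega)\gamma_0}{t_0}+\frac{\omega\gamma_1}{t_1}\Bigr).
\]
Since $t$ is affine, $1/\alpha(\omega)=t(\gamma(\omega))\in[\sigma,\bar t]$. The function $\alpha(\omega)L_{\gamma(\omega)}$ is affine in $\omega$, and so are
\[
H(\omega)=\alpha(\omega)H_{\gamma(\omega)}\qquad\text{and}\qquad p(\omega)=\alpha(\omega)p_{\gamma(\omega)}.
\]
We have $\bar t\le\phi(2+\Gamma)$, so $H(\omega)$, $p(\omega)$, $\eta$ and $Z$ satisfy \eqref{eq:input}. The map $\gamma(\cdot)$ takes $[0,1]$ onto $[\gamma_0,\gamma_1]$, and
\begin{equation}\label{eq:lip}
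0\le\frac{d\gamma}{d\omega}=\frac{\gamma_1-\gamma_0}{t_0t_1\alpha(\omega)^2}\le\frac{\Gamma\bar t}{\sigma}\le Z^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Solve (GTRS) to accuracy $\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\Function{GTRS}{$A,B,a,b,d,x_0,R,l,\epsilon,\delta$}
\State set $W=W_0$, $c=l+\epsilon/2$, $[\omega_-,\omega_+]=[0,1]$ and $T=\lceil35\ln Z\rceil$
\For{$T$ rounds}
\State set $\omega_j=\omega_-+j(\omega_+-\omega_-)/4$ for $j=1,2,3$
\State interleave the three calls \textsc{Witness}$(H(\omega_j),p(\omega_j),\eta,Z,\delta/(3T))$ operation by operation
\State stop all three when the first returns, and let $\omega$ be its parameter
\If{it returned a point $x$}
\State set $y=(x,1)$ and $c\gets\max\{c,\ L_{\gamma(\omega)}(x)+\epsilon/2\}$
\Else
\State set $y=(w,0)$, where $w$ is the returned direction
\EndIf
\State add $y$ to $W$; set $\omega_-\gets\omega$ if $G(y)>0$, and $\omega_+\gets\omega$ otherwise
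\State invoke \textsc{Combine}$(W,c)$; if it succeeds, \textbf{return} its output
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\chi$ be as in \eqref{eq:chi}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a point $\tilde x$ with $h(\tilde x)<0$ and $f(\tilde x)\le v^*+\epsilon$ in time
\[
O\Bigl(N\chi\,\log^2\frac{nZ}{\delta}\,\log Z\Bigr).
\]
\end{thm}

\begin{proof}
There are at most $3T$ calls of \textsc{Witness}, each with fresh randomness. With probability at least $1-\delta$, every one of them, if run to completion, satisfies the conclusion of Theorem~\ref{thm:wit}. We assume this throughout.

\emph{Correctness:} Suppose that a point $x$ is returned at $\omega$. The quadratic function $z\mapsto\alpha(\omega)L_{\gamma(\omega)}(z)+4\eta\|z\|^2$ has matrix $H(\omega)+4\eta I\succ\eta I$, and the residual at $x$ has norm at most $\eta$. Hence $x$ minimizes this function up to an error $\eta$, and $\|x\|\le1+Z^2$. We compare $x$ with $x^*$, for which $L_{\gamma(\omega)}(x^*)\le v^*$, and obtain
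\begin{equation}\label{eq:point}
\alpha(\omega)\bigl(L_{\gamma(\omega)}(x)-v^*\bigr)\le4\eta R^2+\eta\le\frac{\epsilon}{5\bar t}.
\end{equation}
In particular $L_{\gamma(\omega)}(x)\le v^*+\epsilon/5$, so $c\le v^*+7\epsilon/10$ at all times. By Lemma~\ref{lem:combine}, any output has the stated properties.

The vector $y$ added in a round excludes $\gamma(\omega)$. If $G(y)>0$, it also excludes all smaller multipliers. Otherwise it excludes all larger ones. By induction,
\begin{equation}\label{eq:inv}
\text{every }\gamma\ge0\text{ outside }[\gamma(\omega_-),\gamma(\omega_+)]\text{ is excluded by a member of }W.
\end{equation}

Suppose that round $T$ is reached. After its update, $\omega_+-\omega_-\le(3/4)^T\le Z^{-10}$. By \eqref{eq:lip}, each $\gamma\in[\gamma(\omega_-),\gamma(\omega_+)]$ is then within $Z^{-8}$ of the last tested multiplier $\gamma(\omega)$. If the last call returned a direction $w$, then
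\[
w^TH_\gamma w\le(-\eta\sigma+Z^{-8}\rho_B)\|w\|^2\le(-Z^{-2}+Z^{-7})\|w\|^2<0 .
\]
If it returned a point $x$, then $|h(x)|\le\phi(1+\|x\|)^2\le Z^6$, and so $L_\gamma(x)\le c-\epsilon/2+Z^{-2}<c$. In either case $\gamma$ is excluded. By \eqref{eq:inv} and Lemma~\ref{lem:combine}, the algorithm returns a point in round $T$ at the latest.

\emph{Runtime:} All calls of \textsc{Combine} together cost $O(NT^2+T^3)$. It therefore suffices to show that in each round one of the three calls finishes in time $O(N\Lambda^2\chi)$. For the first term of \eqref{eq:chi} this follows from Theorem~\ref{thm:wit}, because $1/\eta=25\bar t/\sigma\le25(1+\bar\tau R^2/\epsilon)$.

For the second term, fix $\omega^*\in[0,1]$ with $\gamma(\omega^*)=\gamma^*$. The tests are inexact, so the search interval may lose $\omega^*$. We claim that nevertheless, at the start of every round,
\begin{equation}\label{eq:near}
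\operatorname{dist}(\omega^*,[\omega_-,\omega_+])<\omega_+-\omega_- .
\end{equation}
Suppose instead that $\omega_--\omega^*\ge\omega_+-\omega_-$. Then $\omega_->0$, so $\omega_-$ was set in an earlier round by a vector $y$ with $G(y)>0$. This vector excludes $\gamma^*\le\gamma(\omega_-)$. Since $H^*\succeq0$, it cannot come from a direction. Thus $y=(x,1)$ with $h(x)>0$, and \eqref{eq:S} gives
\[
c\ge L_{\gamma(\omega_-)}(x)+\epsilon/2\ge L_{\gamma^*}(x)+\epsilon/2\ge v^*+\epsilon/2 .
\]
The function $E(\omega)=\alpha(\omega)(L_{\gamma(\omega)}(x)-v^*)$ is affine. We have $E(\omega^*)\ge0$ by \eqref{eq:S}, and $E(\omega_-)\le\epsilon/(5\bar t)$ by \eqref{eq:point}. For $\omega\in[\omega_-,\omega_+]$ it follows that
\[
E(\omega)=E(\omega_-)+\frac{\omega-\omega_-}{\omega_--\omega^*}\bigl(E(\omega_-)-E(\omega^*)\bigr)\le\frac{2\epsilon}{5\bar t},
\]
and so $L_{\gamma(\omega)}(x)\le v^*+2\epsilon/5<c$. Together with \eqref{eq:inv}, this shows that every $\gamma\ge0$ is excluded. Then \textsc{Combine} succeeded in the previous round, a contradiction. The case $\omega^*-\omega_+\ge\omega_+-\omega_-$ is the same, with $\omega_+$ in place of $\omega_-$ and $h(x)\le0$. This proves \eqref{eq:near}.

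Now fix $k$ with $\lambda_k(H^*)>0$, and put
\[
\nu=\frac1{14}\min\{1,\lambda_k(H(\omega^*))\}=\frac1{14}\min\Bigl\{1,\frac{\lambda_k(H^*)}{\tau(H^*)+\sigma}\Bigr\}.
\]
In a given round, let $\omega'=\omega_3$ if $\omega^*\le\omega_2$, and $\omega'=\omega_1$ otherwise. Then $\omega_2=\theta\omega^*+(1-\theta)\omega'$ for some $\theta\in(0,1]$. By \eqref{eq:near},
\[
\theta=\frac{|\omega'-\omega_2|}{|\omega'-\omega^*|}\ge\frac{1/4}{3/4+1}=\frac17 .
\]
If $\lambda_1(H(\omega'))\le-\nu$, the call at $\omega'$ satisfies \eqref{eq:easy}. Otherwise, since $H(\cdot)$ is affine, Weyl's inequality gives
\[
\lambda_k(H(\omega_2))\ge\theta\lambda_k(H(\omega^*))+(1-\theta)\lambda_1(H(\omega'))\ge2\nu-\nu=\nu,
\]
and the call at $\omega_2$ satisfies \eqref{eq:easy}. In both cases some call finishes in time $O(N\Lambda^2k/\sqrt\nu)$. This is the second term of \eqref{eq:chi}.
\end{proof}

The following corollary is the direct counterpart of \cite[Theorem 4.1]{JL}.

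\begin{cor}\label{cor:JL}
Under Assumption~\ref{as:JL}, with probability at least $1-\delta$, an $\epsilon$ optimal solution is found in time
\[
O\left(N\min\left\{\sqrt{\frac{\tau_0\phi^3}{\epsilon\xi^3}},\ \ \sqrt{\frac{\tau_0}{\xi}}+\min_{k:\,\lambda_k(H^*)>0}k\sqrt{1+\frac{\tau(H^*)+\epsilon\xi^2/\phi^2}{\lambda_k(H^*)}}\right\}\log^2\frac{n\phi}{\delta\epsilon\tilde\xi}\,\log\frac{\phi}{\epsilon\tilde\xi}\right).
\]
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:init} and~\ref{thm:main}, each with failure probability $\delta/2$. We have $R=5\phi/\xi$, $\bar\tau\le\tau_0(1+\Gamma)\le17\tau_0\phi/\xi$ and $Z=O(\phi^4/(\epsilon\xi^3))$. In the first bound the cost of finding $x_0$ is absorbed, since $1\le\tau_0/\xi\le\tau_0\phi^3/(\epsilon\xi^3)$.
\end{proof}

\begin{rem}
The first term of \eqref{eq:chi} does not need an attained optimum. It suffices that some feasible $z$ with $\|z\|\le R$ has $f(z)\le v^*+\epsilon/4$. Using $z$ in place of $x^*$ in the derivation of \eqref{eq:point} gives $c\le v^*+19\epsilon/20$. The rest of the correctness proof is unchanged.
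\end{rem}

\begin{rem}
If the mean diagonal is comparable to the norm, the sweeps bring no gain and can be omitted. Take $t(\gamma)=\rho_A+\gamma\rho_B+\sigma$. Then $\|H(\omega)\|\le1$, the matrix $Q=I/3$ satisfies \eqref{eq:Q}, and a CG step costs $O(N)$. The same proof gives Theorem~\ref{thm:main} with $\rho_A+\gamma\rho_B$ in place of each $\tau(H_\gamma)$, and with one factor $\log(nZ/\delta)$ fewer.
\end{rem}

We now compare these bounds with earlier ones, ignoring logarithmic factors. The first bound of Corollary~\ref{cor:JL} is smaller than \eqref{eq:JL} by a factor of at least $(\phi/\tilde\xi)\sqrt{\phi/\tau_0}$.

The papers \cite{WK,WLK} scale $A,B,a,b,d$ to norm at most one and use parameters $\xi_0\le1\le\zeta_0$. They assume that $H_{\hat\gamma}\succeq\xi_0I$ for some $\hat\gamma\ge0$, and that $H_\gamma\succeq0$ only for $\gamma\le\zeta_0$. With $\kappa_0=\zeta_0/\xi_0$, their runtimes for finding a solution are, respectively,
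\[
\tilde O\Bigl(N\kappa_0^2\sqrt{\zeta_0/\epsilon}\Bigr)\qquad\text{and}\qquad
\tilde O\Bigl(N\min\Bigl\{\kappa_0^2\sqrt{\zeta_0/\epsilon},\ \sqrt{\kappa_0}+\sqrt{\zeta_0/\lambda_1(H^*)}\Bigr\}\Bigr).
\]
The second allows a constraint violation of $\epsilon$.

To apply our theorem in this setting, note that $\lambda_1(H_{2\zeta_0})\le-\xi_0$, because $\lambda_1(H_\gamma)$ is concave in $\gamma$. With high probability, the Lanczos method \cite{KW} finds in time $\tilde O(N\sqrt{\kappa_0})$ a unit vector $w$ with $w^TH_{2\zeta_0}w\le0$, and we may take $b^Tw\le0$. Then $\varrho=-w^TBw\ge1/(2\kappa_0)$ and $w^TAw\le2\zeta_0\varrho$. For $s\ge\sqrt{2/\varrho}$ we get
\[
h(sw)\le-\varrho s^2/2,\qquad f(sw)\le2\zeta_0\varrho s^2+2s .
\]
The smallest such $s$ gives $v^*\le8\kappa_0$, and then $L_{\hat\gamma}(x^*)\le v^*$ gives $\|x^*\|\le R=6\kappa_0$. With $x_0=2\kappa_0^{3/2}w$ and $l=-3R^2$ we have $\Gamma=O(\zeta_0)$. Even if every mean diagonal is bounded crudely by the norm, Theorem~\ref{thm:main} yields the runtime
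\[
\tilde O\Bigl(N\min\Bigl\{\kappa_0\sqrt{\zeta_0/\epsilon},\ \sqrt{\kappa_0}+\min_kk\sqrt{\zeta_0/\lambda_k(H^*)}\Bigr\}\Bigr).
\]
This is never larger than either earlier bound, and the output is exactly feasible.

Finally, the gain from the mean diagonal cannot be recovered by any better use of matrix-vector products. For linear systems, a separation between the two kinds of access was observed by Derezi\'nski, Epperly and Meyer \cite{DEM}. We use their lower bound in the form proved by Shamir \cite[Theorem 1 and equation (7)]{Sh}: there is a constant $\epsilon_1\in(0,1)$ such that, for all large $\kappa$ and some $m=O(\kappa^2)$, the following task needs $\Omega(\kappa)$ products with $M$. Given a unit vector $r$ and a symmetric $m\times m$ matrix $M$ with singular values in $[1/\kappa,1]$, find with probability at least $2/3$ a vector $y$ with $\|My-r\|\le\epsilon_1$.

\begin{prop}\label{prop:sep}
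For every large $\kappa$ there is a class of instances with $n=O(\kappa^4)$ that satisfy Assumptions~\ref{as:main} and~\ref{as:JL} and have the following two properties. Algorithm~\ref{alg:main} solves them in time $O(N\log^3\frac{\kappa}{\epsilon\delta})$. Every randomized algorithm that accesses $A$ and $B$ only through products with vectors, and finds an $\epsilon_1^2$ optimal solution of each instance with probability at least $2/3$, needs $\Omega(\kappa)=\Omega(n^{1/4})$ products.
\end{prop}

\begin{proof}
Take $M$ and $r$ as above, and let $\xi=1/(2\kappa^2)$ and $j=\lceil1/\xi\rceil$. The matrix $U=I_m\otimes(\mathbf 1_j/\sqrt j)$ has orthonormal columns. In the variables $(z,u_1,u_2)\in\R^{mj+2}$, define
\[
f=\|MU^Tz-r\|^2-1+2\xi\|z-UU^Tz\|^2+\xi(4u_1^2-u_2^2),\qquad h=\xi(4u_2^2-u_1^2+1).
\]
Both matrices are indefinite, $\lambda_1(B)=-\xi$, $(A+B)/2\succeq\xi I$ and $\phi=O(1)$. Moreover,
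\begin{equation}\label{eq:sep}
f+4h=4\xi-1+\|MU^Tz-r\|^2+2\xi\|z-UU^Tz\|^2+15\xi u_2^2 .
\end{equation}
Hence $v^*=4\xi-1$, $\gamma^*=4$, and $x^*=(UM^{-1}r,1,0)$ is optimal. Assumption~\ref{as:main} holds with $x_0=(0,2,0)$, $R=2\kappa$ and $l=-1$, none of which depends on $M$.

The diagonal entries of $UM^2U^T$ are at most $1/j\le\xi$, so $\tau(H^*)\le15\xi$. Also $\lambda_2(H^*)\ge2\xi$ and $\epsilon/R^2\le\xi$. Taking $k=2$ in \eqref{eq:chi} gives $\chi\le6$. Since $Z=O(\kappa^4/\epsilon)$, the runtime follows from Theorem~\ref{thm:main}.

By \eqref{eq:sep}, an $\epsilon_1^2$ optimal solution satisfies $\|MU^Tz-r\|\le\epsilon_1$. The vector $a$ can be formed with one product with $M$, and each product with $A$ or $B$ can be simulated with at most two. The lower bound for linear systems therefore carries over.
\end{proof}

\section{Conclusion}
We have shown that the GTRS can be solved in linear time without a definite pencil. Up to logarithmic factors, the cost is controlled by the mean diagonal entry and the small eigenvalues of the optimal Hessian. The bound is polylogarithmic in $1/\epsilon$ in the hard case, and it is out of reach of matrix-vector methods. Our analysis assumes exact arithmetic, which matters especially for the CG estimates with $k\ge2$. Two natural open questions are whether a finite precision version holds and whether the factor $k$ can be reduced.

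\begin{thebibliography}{99}
\small
\bibitem{AN} S.~Adachi and Y.~Nakatsukasa, \emph{Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint}, Math. Program., 173 (2019), pp.~79--116.

\bibitem{ADG} H.~Avron, A.~Druinsky, and A.~Gupta, \emph{Revisiting asynchronous linear solvers: provable convergence rate through randomization}, J. ACM, 62 (2015), article 51.

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.

\bibitem{BdH} A.~Ben-Tal and D.~den Hertog, \emph{Hidden conic quadratic representation of some nonconvex quadratic optimization problems}, Math. Program., 143 (2014), pp.~1--29.

\bibitem{BE} \AA.~Bj\"orck and T.~Elfving, \emph{Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations}, BIT, 19 (1979), pp.~145--163.

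\bibitem{CD} Y.~Carmon and J.~C. Duchi, \emph{Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems}, in NeurIPS, 2018; arXiv:1806.09222.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, in COLT, 2026; arXiv:2602.04842.

\bibitem{FGKS} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford, \emph{Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization}, in ICML, 2015.

\bibitem{GHJ} D.~Garber, E.~Hazan, C.~Jin, S.~M. Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford, \emph{Faster eigenvector computation via shift-and-invert preconditioning}, in ICML, 2016.

\bibitem{HK} E.~Hazan and T.~Koren, \emph{A linear-time algorithm for trust region problems}, Math. Program., 158 (2016), pp.~363--381.

\bibitem{HNK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan, \emph{A second-order cone based approach for solving the trust-region subproblem and its variants}, SIAM J. Optim., 27 (2017), pp.~1485--1512.

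\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JL} R.~Jiang and D.~Li, \emph{A linear-time algorithm for generalized trust region subproblems}, SIAM J. Optim., 30 (2020), pp.~915--932; arXiv:1807.07563.

\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1094--1122.

\bibitem{LS} Y.~T. Lee and A.~Sidford, \emph{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, in FOCS, 2013.

\bibitem{LL} D.~Leventhal and A.~S. Lewis, \emph{Randomized methods for linear constraints: convergence rates and conditioning}, Math. Oper. Res., 35 (2010), pp.~641--654.

\bibitem{More} J.~J. Mor\'e, \emph{Generalizations of the trust region problem}, Optim. Methods Softw., 2 (1993), pp.~189--209.

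\bibitem{NW} J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed., Springer, 2006.

\bibitem{PT} I.~P\'olik and T.~Terlaky, \emph{A survey of the S-lemma}, SIAM Rev., 49 (2007), pp.~371--418.

\bibitem{PW} T.~K. Pong and H.~Wolkowicz, \emph{The generalized trust region subproblem}, Comput. Optim. Appl., 58 (2014), pp.~273--322.

\bibitem{ROW} C.~W. Royer, M.~O'Neill, and S.~J. Wright, \emph{A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization}, Math. Program., 180 (2020), pp.~451--488.

\bibitem{Sh} O.~Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{SZ} J.~F. Sturm and S.~Zhang, \emph{On cones of nonnegative quadratic functions}, Math. Oper. Res., 28 (2003), pp.~246--267.

\bibitem{WK} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan, \emph{The generalized trust region subproblem: solution complexity and convex hull results}, Math. Program., 191 (2022), pp.~445--486; arXiv:1907.08843.

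\bibitem{WLK} A.~L. Wang, Y.~Lu, and F.~K{\i}l{\i}n\c{c}-Karzan, \emph{Implicit regularity and linear convergence rates for the generalized trust-region subproblem}, SIAM J. Optim., 33 (2023); arXiv:2112.13821.

\bibitem{WX} J.~Wang and Y.~Xia, \emph{A linear-time algorithm for the trust region subproblem based on hidden convexity}, Optim. Lett., 11 (2017), pp.~1639--1646.
\end{thebibliography}

\end{document}
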